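# CHANGE-POINT ESTIMATION IN INVERSE PROBLEMS: THE PRICE OF AN UNKNOWN SYMMETRIC ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study how accurately a jump of a density can be located in deconvolution when the error distribution is unknown and there are no auxiliary data. The errors are symmetric, and their characteristic function has no zeros and decays like $|\omega|^{-\alpha}$, $\alpha\ge1$. Apart from its jump the density is $s$-Hölder, and it has a bounded moment of order $p\ge0$. For $s\le1$ or $p\ge1$, and for sufficiently large constants in these assumptions, we determine the minimax rate. It is exact except in one range of parameters, where our bounds differ by $\sqrt{\log n}$. The known-error rate is attainable if and only if $p(s-1)\ge1$. Otherwise the rate depends on $\tau=s(2p+1)/(2p+2)$ and has three regimes, and for $\tau<1/2$ the change-point is not identifiable. On Neumann's Lipschitz class the rate $n^{-1/(\alpha+3/2)}$ becomes $n^{-1/(2\alpha+1)}$. The same rates hold in errors-in-variables regression with subexponential responses, when the conditions are placed on the product of regression function and design density.

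## 1. INTRODUCTION

Measurement error smooths out a jump, but the jump leaves a trace at every high frequency and can still be located. Neumann (1997) showed that the optimal rate is $n^{-1/(\alpha+3/2)}$ if the function is Lipschitz away from the jump and the error density is known and has degree of ill-posedness $\alpha\ge1$. In the white noise model, Goldenshluger, Tsybakov and Zeevi (2006) obtained the rate $n^{-(s+1)/(2\alpha+2s+1)}$ for smoothness $s\ge1$; see also Goldenshluger, Juditsky, Tsybakov and Zeevi (2008). All these methods divide by the Fourier transform of the error density.

That density is rarely known. One may estimate it from a second sample (Johannes, 2009), let its variance tend to zero (Hall and Simar, 2002), or assume a parametric form (Kneip, Simar and Van Keilegom, 2015). Delaigle and Hall (2016) worked instead with symmetric errors, using the fact that these preserve the phase of the characteristic function. Florens, Simar and Van Keilegom (2020) studied identification and estimation of a support boundary under unknown symmetric errors. We know of no published minimax rates for change-points in this setting.

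We show that ignorance of a symmetric error law satisfying Neumann's decay condition can cost a power of $n$. The power depends on the *tails* of the unobserved variable, which play no role when the errors are known. For example, let the density be Lipschitz apart from its jump, and let $\alpha=2$, as for Laplace errors. If the constants defining the classes are large enough, the minimax rates are as follows.

| Error law | Condition on the unobserved variable | Rate |
|---|---|---|
| known | none, or any bounded moment | $n^{-2/7}$ |
| unknown | bounded second moment | $n^{-5/19}$ |
| unknown | bounded first moment | $(\log n/n)^{1/4}$ |
| unknown | none | $n^{-1/5}$ |

The reason is that the problem is no longer local. A faint oscillation of the density far from the jump, convolved with a matching oscillation of the error density, produces a spike at the jump. This spike imitates a displacement of the change-point.

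We use two estimators. The first scans the data with an odd test function, as Neumann's does, but performs no deconvolution. The second corrects the first by averaging phases. The view of a change-point as the frequency of a harmonic is taken from Goldenshluger et al. (2008), and estimating a frequency from phases is classical (Tretter, 1985).

Our lower bounds combine an exact ambiguity at low frequencies with priors that match moments at higher ones. Moment matching goes back to Lepski, Nemirovski and Spokoiny (1999). Some such device is needed: in part of the range the Hellinger modulus of continuity (Donoho and Liu, 1991), which settles the known-error problem, is too small by a power of $n$.

## 2. CHANGE-POINT ESTIMATION IN DECONVOLUTION WITH UNKNOWN ERRORS

We observe i.i.d. variables
$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$
where $X_i$ and $\varepsilon_i$ are independent with unknown densities $f_X$ and $f_\varepsilon$. Write $\hat g(\omega)=\int g(x)e^{i\omega x}dx$ and $\phi=\hat f_\varepsilon$. Fix $s>0$, $p\ge0$, $\alpha\ge1$ and $M\ge2$. Positive constants $c,C$ depend only on these numbers, and $n$ is large throughout.

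**(A1)** $f_\varepsilon$ is symmetric about zero, and $M^{-1}(1+|\omega|)^{-\alpha}\le|\phi(\omega)|\le M(1+|\omega|)^{-\alpha}$ for all $\omega$.

Since $\phi$ is real and continuous, it is positive.

Let $\|\cdot\|_{C^s}$ be the Hölder norm on $\mathbb R$. It bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, of exponent $s+1-\lceil s\rceil$, of the last one. Let $\mathcal F$ be the class of functions $q$ such that, for some $\theta\in[-1,1]$ and some $J$ with $|J|\ge1/M$,
$$\|q-J1_{[\theta,\infty)}\|_{C^s}\le M,\qquad \int(1+|x|)^p|q(x)|\,dx\le M .$$
These conditions imply $|J|\le M$ and $|q|\le 2M$.

**(A2)** $f_X\in\mathcal F$.

For $s=1$ and $p=0$ this is Neumann's class. Put
$$\tau=s\,\frac{2p+1}{2p+2},\qquad \tau_*=\frac{1-\alpha+\sqrt{\alpha^2+2\alpha+5}}4\in\Big(\frac12,\frac34\Big).$$
For $\tau\ge1/2$ define
$$\Delta_n=\begin{cases}
n^{-(s+1)/(2\alpha+2s+1)}, & p(s-1)\ge1,\\
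n^{-2\tau/(2\alpha+4\tau-1)}, & p(s-1)<1,\ \tau>3/4,\\
(\log n/n)^{\tau/(\alpha+1)}, & \tau_*<\tau\le3/4,\\
n^{-(2\tau+1)/(4\alpha+4\tau)}, & 1/2\le\tau\le\tau_* .
\end{cases}\tag{2.2}$$
The condition $p(s-1)\ge1$ is equivalent to $2\tau\ge s+1$. The last two exponents agree at $\tau_*$.

For $q\in\mathcal F$ define $r$ and $\rho_j$ by
$$-i\omega\hat q(\omega)=Je^{i\omega\theta}\big(1+r(\omega)\big),\qquad \rho_j^2=2^{-j}\int_{2^j}^{2^{j+1}}|r|^2 .$$
Smooth averages of $r$ are governed by $s$, but its size is governed by $\tau$. A related loss of $L_2$-regularity on the whole line is known from density estimation (Juditsky and Lambert-Lacroix, 2004).

**Lemma 2.1.** *Uniformly in $q\in\mathcal F$ and $T\ge1$:*

(i) $\sum_{j\ge0}\big(2^{j(\tau-1/2)}\rho_j\big)^{2p+2}\le C$;

(ii) $\sup_x\big|\int\psi(\omega/T)r(\omega)e^{i\omega x}d\omega\big|\le C_\psi T^{1-s}$ *for every smooth $\psi$ supported in $[1,2]$.*

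To cover Section 3 as well, we introduce responses $Z_i$. In this section $Z_i=1$ and $q=f_X$. For $\omega\ge1$ let
$$\gamma_n(\omega)=\frac1n\sum_{i}Z_ie^{i\omega Y_i},\qquad z_n(\omega)=-i\omega^{\alpha+1}\gamma_n(\omega).$$
Their means are $\gamma=\hat q\phi$ and
$$z(\omega)=Ja(\omega)e^{i\omega\theta}\big(1+r(\omega)\big),\qquad a(\omega)=\omega^\alpha\phi(\omega).\tag{2.3}$$
The factor $|J|a(\omega)$ is unknown, but it lies in $[1/C_*,C_*]$ with $C_*=2^\alpha M^2$.

The **scan estimator** $\tilde\theta$ maximizes $|\Lambda_n|$ over $[-1,1]$, where
$$\Lambda_n(x)=\int_1^T\mathrm{Re}\big(z_n(\omega)e^{-i\omega x}\big)\frac{d\omega}\omega=\frac1n\sum_iZ_i\,v(Y_i-x),\qquad v(y)=\int_1^T\omega^\alpha\sin(\omega y)\,d\omega .$$
Let $\tilde s$ be the sign of $\Lambda_n(\tilde\theta)$.

**Lemma 2.2.** *Assume (A1) and (A2).*

(i) *If $\tau=1/2$ and $T=n^{1/(2\alpha+1)}$, then $E(\tilde\theta-\theta)^2\le CT^{-2}$.*

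(ii) *If $\tau>1/2$ and $n^{c}\le T\le n^{1/(2\alpha+1)-c}$ for a fixed $c>0$, then*
$$E(\tilde\theta-\theta)^2\le C\big(T^{-1-2\min(\tau,1)}+T^{2\alpha-1}/n\big).$$
*Moreover, with probability $1-O(n^{-2})$ we have $|\tilde\theta-\theta|\le1/(2T)$ and $\tilde s=\operatorname{sign}J$.*

The bias of $\tilde\theta$ comes from a possible correlation between $a$ and $r$. Passing to phases removes $a$. Fix a smooth, nonzero $\psi\ge0$ supported in $[1,2]$. Let $\Xi:\mathbb C\to\mathbb R$ be smooth, compactly supported, and equal to $\arg z$ on a neighbourhood of
$$\mathcal S=\{z:\ 1/(2C_*)\le|z|\le2C_*,\ |\arg z|\le2\}.$$
Compute $(\tilde\theta,\tilde s)$ from one half of the sample and $z_n$ from the other. The **phase estimator** is
$$\theta^*=\tilde\theta+\frac{\int\psi(\omega/T)\,\Xi\big(\tilde s\,z_n(\omega)e^{-i\omega\tilde\theta}\big)\,d\omega}{\int\psi(\omega/T)\,\omega\,d\omega}.$$

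**Lemma 2.3.** *Assume (A1), (A2) and $\tau>1/2$. There is $c_1>0$ such that, for $n^c\le T\le(c_1n/\log n)^{1/(2\alpha+2)}$,*
$$E(\theta^*-\theta)^2\le C\big(T^{-2s-2}+T^{-4\tau}+T^{2\alpha-1}/n\big).$$

The restriction on $T$ keeps the signal above the noise at each single frequency.

If $\tau\le\tau_*$, let $\hat\theta=\tilde\theta$ with $T=n^{1/(2\alpha+2\tau)}$. Otherwise let $\hat\theta=\theta^*$ with
$$T=\min\big\{n^{1/(2\alpha+2\beta-1)},\ (c_1n/\log n)^{1/(2\alpha+2)}\big\},\qquad\beta=\min(s+1,2\tau).$$
Inserting these values in the two lemmas gives our upper bound.

**Theorem 2.1.** *Let $\tau\ge1/2$. Then $E(\hat\theta-\theta)^2\le C\Delta_n^2$, uniformly over all $(f_X,f_\varepsilon)$ satisfying (A1) and (A2).*

**Remark 1.** The estimator uses $s$, $p$ and $M$, but for $\alpha$ an upper bound $\bar\alpha$ suffices. Put $T'=n^{1/(4\bar\alpha+4)}$. By Lemma 2.1(i), if $C'$ is large, some dyadic interval in $[T',C'T']$ has $\rho_j\le1/2$. Hence $\int_{T'}^{C'T'}|\gamma|\asymp T'^{-\alpha}$.

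Since $\|\gamma_n(\omega)-\gamma(\omega)\|_{L_k(P)}\le C_kn^{-1/2}$, the same holds for $\gamma_n$ with probability $1-O(n^{-2})$. Taking logarithms, a separate part of the sample yields $\hat\alpha\in[1,\bar\alpha]$ with $|\hat\alpha-\alpha|\le C/\log n$. Then (A1) holds with $\hat\alpha$ and a larger $M$ for $|\omega|\le n$, which is all that the proofs use. The rate $\Delta_n$ changes only by a bounded factor.

## 3. CHANGE-POINT ESTIMATION IN ERRORS-IN-VARIABLES REGRESSION WITH UNKNOWN ERRORS

Now we observe i.i.d. pairs $(Y_i,Z_i)$, with $Y_i$ as in (2.1) and $\varepsilon_i$ independent of $(X_i,Z_i)$. We want to locate the jump of $m(x)=E(Z\mid X=x)$. As in Comte and Taupin (2007), we place the smoothness condition on the product $mf_X$.

**(A3)** $q=mf_X\in\mathcal F$, $\|f_X\|_{C^s}\le M$, $f_X\ge1/M$ on $[-1,1]$, and $E(e^{|Z|/M}\mid X)\le2$.

Then $q$ and $m$ have the same change-point in $[-1,1]$. Neumann's conditions on $m$ and $f_X$ imply the first three requirements with $s=1$, $p=0$ and suitable $M$. Since $E\gamma_n=\hat q\phi$, formula (2.3) remains true, and we use the same estimator.

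**Theorem 3.1.** *Lemmas 2.2 and 2.3 hold with (A3) in place of (A2). In particular, if $\tau\ge1/2$, then $E(\hat\theta-\theta)^2\le C\Delta_n^2$ uniformly under (A1) and (A3).*

## 4. LOWER BOUNDS

We need one more assumption.

**(A4)** $s\le1$ or $p\ge1$; and $M\ge M_0$, where $M_0$ depends only on $s,p,\alpha$.

### 4.1. Lower bounds for deconvolution

Let $\mathcal R_n=\inf_{\hat\theta}\sup\{E(\hat\theta-\theta)^2\}^{1/2}$, where the supremum is over (A1) and (A2).

**Theorem 4.1.** *Assume (A4).*

(i) *If $\tau=1/2$ or $\tau>\tau_*$, then $\mathcal R_n\ge c\Delta_n$.*

(ii) *If $1/2<\tau\le\tau_*$, then $\mathcal R_n\ge c\Delta_n/\sqrt{\log n}$.*

(iii) *If $\tau<1/2$, there are two admissible pairs $(f_X,f_\varepsilon)$ with different change-points and the same law of $Y$.*

We do not know whether the logarithm in (ii) can be removed. Note also that (A1), like Neumann's condition, does not restrict the tails of the errors. Our least favourable errors have heavy tails.

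For comparison, let $\mathcal R_n^0=\sup_{f_\varepsilon}\inf_{\hat\theta}\sup_{f_X}\{E(\hat\theta-\theta)^2\}^{1/2}$ be the risk with known errors. Let $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. The Hellinger modulus $\mathfrak m_n$ is the supremum of $|\theta-\theta'|$ over two admissible pairs with $H(f_X*f_\varepsilon,f_X'*f_\varepsilon')\le n^{-1/2}$.

**Proposition 4.1.** *Assume (A4).*

(i) $\mathcal R^0_n\asymp n^{-(s+1)/(2\alpha+2s+1)}$.

(ii) *If $1/2<\tau\le3/4$, then $\mathfrak m_n\asymp n^{-2\tau/(2\alpha+4\tau-1)}$.*

Part (i) is the familiar rate, verified here for our classes. Thus, under (A4), $\mathcal R_n/\mathcal R_n^0$ is bounded if $p(s-1)\ge1$, and it grows at least like a power of $n$ otherwise. By part (ii), $\mathcal R_n/\mathfrak m_n$ grows at least like a power of $n$ for $1/2<\tau<3/4$.

The following calculation motivates the construction. For a real function $B(\omega)$,
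$$\big[(1+iB)(1+B)\big](1-B)=\big[(1+iB)(1-B)\big](1+B).$$
On each side the last factor is real, so it can be assigned to a symmetric error. The bracket is assigned to $X$. If $B$ oscillates rapidly and $B^2$ has local mean $\omega\delta$, the two brackets have local means $1\pm i\omega\delta\approx e^{\pm i\omega\delta}$. They therefore move the jump to $\pm\delta$, while the oscillating terms go into the tails of $f_X$.

### 4.2. Lower bounds for errors-in-variables regression

**Theorem 4.2.** *Under (A4), Theorem 4.1 also holds for the model defined by (A1) and (A3), with the law of $(Y,Z)$ in part (iii). This remains true if $Z$ is required to be binary.*

This theorem concerns the class (A3). We make no claim of optimality for the smaller class in which $m$ itself is uniformly smooth in the tails.

## 5. PROOFS

We use the following standard facts. For the first two see Boucheron, Lugosi and Massart (2013), and for the third see Stein (1993, Ch. VIII).

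- *Bernstein.* If independent real variables satisfy $\sum_iE|\zeta_i|^k\le k!\,vb^{k-2}/2$ for all $k\ge2$, their centred sum $S$ obeys $P(|S|>y)\le2e^{-y^2/(2v+2by)}$ and $\|S\|_{L_k(P)}\le C(\sqrt{kv}+kb)$.
- *Efron–Stein.* If $F$ is a function of independent observations and $F_i$ does not depend on the $i$th one, then $\operatorname{var}F\le\sum_iE(F-F_i)^2$.
- *Van der Corput.* If $V$ is supported in a compact interval on which the real function $\Theta$ has $|\Theta''|\ge\lambda$, then $|\int Ve^{i\Theta}|\le C\lambda^{-1/2}\int|V'|$.
- *Bernstein–Nikolskii.* If $\hat h$ is supported in $[-T,T]$, $T\ge1$, then $\|h\|_{C^s}\le CT^s\|h\|_\infty$. Also $\|h\|_\infty\le CT^{1/k}\|h\|_k$, with $C$ independent of $k\ge1$.

### Proof of Lemma 2.1

Let $G_0$ be $1_{[0,\infty)}$ times a smooth, nonnegative, compactly supported function that equals one near zero. Put $b=q-JG_0(\cdot-\theta)$. Then $\|b\|_{C^s}\le C$ and $\int(1+|x|)^p|b|\le C$. Up to a fixed Schwartz function, $r(\omega)$ equals $-i\omega\hat b(\omega)e^{-i\omega\theta}/J$.

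(i) Let $y_j=2^{-js}$. The difference of $b$ of order $\lceil s\rceil$ and step $2^{-j}$ at $x$ is bounded both by $Cy_j$ and by $C\sum_{l\le\lceil s\rceil}|b(x+l2^{-j})|$. By Plancherel's identity,
$$2^{-j}\int_{2^j}^{2^{j+1}}|\omega\hat b|^2\le C2^jE_j,\qquad E_j=\int\min(y_j,|b|)^2=\int_0^{y_j}2t\mu(t)\,dt,$$
where $\mu(t)$ is the measure of $\{|b|>t\}$.

The integral of $|x|^p$ over a set of measure $\mu$ is at least $c\mu^{p+1}$. Hence $\int_0^\infty\mu(t)^{p+1}dt\le C$. Jensen's inequality for the probability measure $2t\,dt/y_j^2$ gives
$$(2^{2j\tau}E_j)^{p+1}=y_j^{-2p-1}E_j^{p+1}\le2\int_0^{y_j}\frac t{y_j}\,\mu(t)^{p+1}dt .$$
Now sum over $j$, using $\sum_{j:y_j\ge t}t/y_j\le C$.

(ii) With $\psi_1(u)=u\psi(u)$,
$$\int\psi(\omega/T)\,\omega\,\hat b(\omega)e^{-i\omega x}d\omega=T^2\int b(y)\hat\psi_1(T(y-x))\,dy .$$
All moments of $\hat\psi_1$ vanish, so Taylor's formula bounds this by $CT^{1-s}$. $\square$

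### Proof of Lemma 2.2

We treat both models. The density of $Y$ is bounded and $E(|Z|^k\mid X)\le2k!M^k$. Hence, for every function $h$,
$$E|Zh(Y)|^k\le k!\,C^k\int|h|^k .\tag{5.1}$$

Changing the sign of $Z$ if necessary, assume $J>0$. Write $\Lambda_n=\Lambda^0+\Lambda^1+N$, where $N$ is centred and
$$\Lambda^0(x)=J\int_1^Ta(\omega)\cos\omega(\theta-x)\frac{d\omega}\omega,\qquad\Lambda^1(x)=J\,\mathrm{Re}\int_1^Ta(\omega)r(\omega)e^{i\omega(\theta-x)}\frac{d\omega}\omega .$$

*Noise.* Put $\nu^2=T^{2\alpha+1}/n\le1$. For $l\le2$ we have $\|v^{(l)}\|_2^2\le CT^{2\alpha+1+2l}$ and $\|v^{(l)}\|_\infty\le T^{\alpha+1+l}$. By (5.1) and Bernstein's inequality, $\|N^{(l)}(x)\|_{L_k(P)}\le CT^l\nu\sqrt k$ for $2\le k\le T$.

On an interval $I$ of length $1/T$, any smooth $h$ satisfies $\sup_I|h|\le T\int_I|h|+\int_I|h'|$. So for $l=0,1$ the variable $N_{I,l}=T^{-l}\sup_I|N^{(l)}|$ has $L_k$-norm at most $C\nu\sqrt k$. By Markov's inequality,
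$$EN_{I,l}^2\le C\nu^2,\qquad P(N_{I,l}>y)\le Ce^{-c\min(y^2/\nu^2,\,T)} .\tag{5.2}$$

*Sign.* Let $g=1-1/(2p+2)<1$. By Lemma 2.1(i) and Hölder's inequality, a sum of $k$ of the $\rho_j$ is at most $Ck^g$. Hence $|\Lambda^1|\le C(\log T)^g$. On the other hand,
$$\Lambda^0(\theta)+\Lambda^0(x)\ge c\int_1^T\big(1+\cos\omega(\theta-x)\big)\frac{d\omega}{\omega}\ge c\log T-C.$$
If $\Lambda_n(\tilde\theta)\le0$, then $\Lambda_n(\theta)+\Lambda_n(\tilde\theta)\le0$, which forces $\sup_{[-1,1]}|N|\ge c\log T$. Thus
$$P(\Lambda_n(\tilde\theta)\le0)\le CTe^{-c\min(\log^2T/\nu^2,\,T)} .\tag{5.3}$$

*Localization.* If $2^k\le T|x-\theta|\le2^{k+1}$ and $x\in[-1,1]$, then
$$\Lambda^0(\theta)-\Lambda^0(x)\ge ck-C,\qquad|\Lambda^1(\theta)-\Lambda^1(x)|\le C\sum_{2^j\le T}\rho_j\min(1,2^j|x-\theta|)\le C(1+k^g).$$
Therefore, for $k$ at least some constant $k_0$,
$$P\big(\Lambda_n(\tilde\theta)>0,\ 2^k\le T|\tilde\theta-\theta|\le2^{k+1}\big)\le C2^ke^{-c\min(k^2/\nu^2,\,T)} .\tag{5.4}$$
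Only $k\le\log_2(2T)$ occur. In case (i) we have $\nu=1$, and (5.3) and (5.4) give $E(T|\tilde\theta-\theta|)^2\le C$.

*Case (ii).* Now $\nu\le n^{-c}$. With probability $1-O(n^{-2})$, we have $\Lambda_n(\tilde\theta)>0$ and $\tilde\theta$ lies in $I^*=\{x:|x-\theta|\le2^{k_0}/T\}$. For $x\in I^*$, with $\tau'=\min(\tau,1)$,
$$\Lambda^0(\theta)-\Lambda^0(x)\ge cT^2(x-\theta)^2,\qquad|\Lambda^1(\theta)-\Lambda^1(x)|\le C|x-\theta|T^{3/2-\tau'} .$$
The inequality $\Lambda_n(\tilde\theta)\ge\Lambda_n(\theta)$ then yields
$$T|\tilde\theta-\theta|\le C\Big(T^{1/2-\tau'}+T^{-1}\sup_{I^*}|N'|\Big).\tag{5.5}$$
Both assertions follow from (5.2). $\square$

### Proof of Lemma 2.3 and Theorem 3.1

For simpler notation let each half of the sample have size $n$. The estimator is bounded, so we may condition on a first half for which $|\tilde\theta-\theta|\le1/(2T)$ and $\tilde s=\operatorname{sign}J$. Put $\sigma^2=T^{2\alpha+2}/n\le c_1/\log n$. For $\omega\in[T,2T]$ let
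$$V=\tilde sze^{-i\omega\tilde\theta}=|J|a\,e^{i\omega(\theta-\tilde\theta)}(1+r),\qquad V_n=\tilde sz_ne^{-i\omega\tilde\theta}=V+\sum_{i}\zeta_i ,$$
where $\zeta_i(\omega)$ is the centred contribution of observation $i$.

*Deterministic error.* If $|r(\omega)|\le1/2$, then $V\in\mathcal S$ and
$$\Xi(V)=\omega(\theta-\tilde\theta)+\mathrm{Im}\,r+O(|r|^2).$$
If $|r(\omega)|>1/2$, the same formula holds because $\Xi$ and $\omega(\theta-\tilde\theta)$ are bounded. By Lemma 2.1,
$$\int\psi(\omega/T)\Xi(V)\,d\omega=(\theta-\tilde\theta)\int\psi(\omega/T)\,\omega\,d\omega+O(T^{1-s}+T^{2-2\tau}).\tag{5.6}$$

*Bias.* We have $E|\zeta_i|^k\le k!(C\sigma/\sqrt n)^k$. Since $E(Z^2e^{2i\omega Y})=\phi(2\omega)E(Z^2e^{2i\omega X})$, we also have $|E\zeta_i^2|\le C\sigma^2T^{-\alpha}/n$. Add the $\zeta_i$ to $V$ one at a time and use the expansion
$$\Xi(u+\zeta)-\Xi(u)=2\mathrm{Re}(\partial\Xi(u)\zeta)+\mathrm{Re}(\partial^2\Xi(u)\zeta^2)+\partial\bar\partial\Xi(u)|\zeta|^2+O(|\zeta|^3).$$
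The first term has mean zero.

Let $|r(\omega)|\le1/2$. Because $\arg$ is harmonic, the third term vanishes unless the current partial sum of the $\zeta_i$ exceeds a fixed constant in modulus. By Bernstein's inequality this has probability at most $Ce^{-c/\sigma^2}$, which is at most $C/n$ if $c_1$ is small. Hence
$$|E\Xi(V_n)-\Xi(V)|\le C(\sigma^2T^{-\alpha}+\sigma^2/n+\sigma^3n^{-1/2})\le C\sigma T^{-1/2}.$$
The other frequencies have measure at most $4\int_T^{2T}|r|^2\le CT^{2-2\tau}$. So the mean of $F=\int\psi(\omega/T)\Xi(V_n)d\omega$ differs from the left side of (5.6) by $O(\sigma T^{1/2}+T^{2-2\tau})$.

*Variance.* Define $F_i$ by replacing $V_n$ with $V_n-\zeta_i$. Then
$$F-F_i=2\mathrm{Re}\int\psi(\omega/T)\,\partial\Xi(V_n-\zeta_i)\,\zeta_i\,d\omega+O\Big(\int_T^{2T}|\zeta_i|^2d\omega\Big).$$
Given the other observations, the first term is the centred version of some $Z_ih(Y_i)$. By Plancherel's identity, $\|h\|_2^2\le CT\sigma^2/n$. Now (5.1) and the Efron–Stein inequality give
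$$\operatorname{var}F\le C(T\sigma^2+T^2\sigma^4/n)\le CT\sigma^2.$$

Division by $\int\psi(\omega/T)\omega\,d\omega\asymp T^2$ proves the lemma. The arguments cover both models, so Theorem 3.1 follows too. $\square$

### Preparations for the lower bounds

From here to the end of the proof of Theorem 4.2, constants do not depend on $M$. Functions of $\omega\ge0$ are extended by $V(-\omega)=\overline{V(\omega)}$, and $\check V$ is the inverse Fourier transform, which is real. For $j\ge0$ put
$$\kappa=\frac s{p+1}=2(s-\tau),\qquad\Theta(\omega)=\omega^{1+\kappa},\qquad\ell_j=2^{j\kappa},\qquad I_j=[2^{j-1},2^{j+1}] .$$

Fix an even integer $d>p+1$ and a symmetric density $w\asymp(1+|x|)^{-d}$ such that $\hat w$ is nonnegative and supported in $[-1,1]$. One obtains $w$ by convolving a multiple of $(1+x^2)^{-d/2}$ with a Schwartz density whose transform has these two properties. Let $w_j=w(\cdot/\ell_j)$.

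We also fix the following smooth functions with values in $[0,1]$:

- $\lambda_j=\lambda_0(2^{-j}\cdot)$, supported in $I_j$, with $\sum_j\lambda_j=1$ on $[1,\infty)$;
- $\chi$, supported in $(-1,1)$, with $\sum_{k\in\mathbb Z}\chi(\cdot-k)=1$;
- $u$, supported in $(-2,2)$, with $u=1$ on $[-1,1]$;
- $\eta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

The *$j$th piece* of a function $V$ is the inverse transform of $\lambda_jV$. Define
$$|V|_j=\max_{l\le d+1}\ell_j^{-l}\sup_{I_j}|V^{(l)}|,\qquad\|V\|_j=|V|_j+\max_{l\le d}\ell_j^{-l}\int_{I_j}|V^{(l+1)}| .$$
Both are submultiplicative up to a constant. If $|V^{(l)}|\le t2^{-jl}$ on $I_j$ for $l\le d+1$, then $\|V\|_j\le Ct$. Further, $|e^{i\Theta}|_j\le C$. The norms $\|\cdot\|_j$ of $\chi(\Theta-k)$, $u(\Theta-k)$ and $\eta(k-\Theta)$ are bounded uniformly in $j$ and in real $k$.

**Lemma 5.1.** *Let $V$ be smooth and supported in $I_j$.*

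(i) $|\check V(x)|\le C|V|_j\,\mathrm{Leb}(\operatorname{supp}V)\,(1+|x|/\ell_j)^{-d-1}$.

(ii) *For $k\in\{\pm1,\pm2\}$, the inverse transform of $Ve^{ik\Theta}$ is bounded by $C\|V\|_j(2^j/\ell_j)^{1/2}w_j$.*

(iii) *Let $V$ be random and centred, with $|V|_j\le t$ and $2^j\ell_j\le n^2$. Suppose that, for some independent variables $L_k$, the value $V(\omega)$ depends only on those with $|k-\Theta(\omega)|\le2$. Then, with probability at least $1-1/n$,*
$$|\check V|\le Ct\sqrt{\log n}\,(2^j/\ell_j)^{1/2}w_j .$$

*Proof.* Part (i) is integration by parts.

For (ii), write $\ell_j^{-d}(Ve^{ik\Theta})^{(d)}=V_1e^{ik\Theta}$. Then $\int|V_1'|\le C\|V\|_j$. On $I_j$ the phase $k\Theta(\omega)-x\omega$ has second derivative of order $\ell_j2^{-j}$. Apply van der Corput's lemma to $V$ and to $V_1$.

For (iii), split $V$ into the $O(2^j\ell_j)$ functions $V\chi(\Theta-k)$. Each has support of length $O(1/\ell_j)$, and those with the same $k$ modulo 7 are independent. Put $h(y)=(1+y^d)\check V(\ell_jy)$. By (i) and Hoeffding's inequality,
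$$\|h(y)\|_{L_l(P)}\le Ct\sqrt l\,(2^j/\ell_j)^{1/2}(1+|y|)^{-1},\qquad l\ge2.$$
Integrate the $l$th power over $y$ and use $\|h\|_\infty\le C(2^j\ell_j)^{1/l}\|h\|_l$. Markov's inequality with $l=\lceil\log n\rceil$ finishes the proof. $\square$

Let $G$ be the multiple of $G_0$ with integral $1/2$. Then $|\hat G^{(l)}(\omega)|\le C_l(1+|\omega|)^{-1-l}$.

**Lemma 5.2.** *Let $y_j\ge0$, with $\sum_j2^{js}y_j$ below a sufficiently small constant. Put*
$$P=\sum_jy_jw_j,\qquad F=P+\Big(\frac12-\int P\Big)w .$$
*Suppose that $\hat h_j$ is supported in $\pm I_j$ and $|h_j|\le y_jw_j$. Suppose also that $\int h_*=0$, $|h_*|\le w/4$ and $\|h_*\|_{C^s}\le1$. Then, for $|\theta|\le1$,*
$$f=G(\cdot-\theta)+F+h_*+\sum_jh_j$$
*is a density in $\mathcal F$ with change-point $\theta$, provided $M\ge M_0$. Moreover $f\le C(w+P)$.*

*Proof.* We have $\int(1+|x|)^pw_j\le C\ell_j^{p+1}=C2^{js}$. This gives $\int P\le1/4$, hence $f\ge0$, and it gives the moment bound. Each $h_j$ has integral zero. Finally $\|h_j\|_{C^s}\le C2^{js}y_j$, and $F$ is bounded with $\hat F$ supported in $[-1,1]$. $\square$

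Given $T_0\ge1$, let $\pi_j$, $j\ge0$, be probabilities proportional to $(1+|j-\log_2T_0|)^{-2}$, and put $W=\sum_j\pi_jw_j/\ell_j$. Our reference error density $e_0$ has transform
$$\phi_0(\omega)=\tfrac13\big\{(1+\omega^2)^{-\alpha/2}+e^{-|\omega|}+\hat W(\omega)\big\}.$$
It is a mixture of a symmetrized gamma density, the Cauchy density and $W$, and it satisfies (A1). Put $\Phi=\hat G\phi_0$. On $[1,\infty)$ we have $\hat W=0$, so there $|\phi_0^{(l)}|\le C_l\omega^{-\alpha-l}$ and $|\Phi^{(l)}|\le C_l\omega^{-\alpha-1-l}$.

For $0<\delta\le1$, let $g_\delta$ be the density with transform $\hat F\phi_0+\Phi\cos\omega\delta$. Since $G$ has compact support,
$$g_\delta\ge c\big(W+(1+x^2)^{-1}\big).\tag{5.7}$$
For any density $g$ with such a lower bound, and any density $g^\dagger$,
$$H^2(g,g^\dagger)\le\int\frac{(g-g^\dagger)^2}{g}\le C\big(\|\hat g-\hat g^\dagger\|_2^2+\|(\hat g-\hat g^\dagger)'\|_2^2\big).\tag{5.8}$$

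We use Le Cam's bound in the following form. Suppose two priors are carried by parameters with $\theta=\delta$ and $\theta=-\delta$, respectively. If the resulting laws of the sample are at total variation distance at most $1/2$, then $\mathcal R_n\ge\delta/2$. Below, $c_0$ is a small constant.

### Proof of Theorem 4.1

**Step 1: the known-error bound.** Let $T=n^{1/(2\alpha+2s+1)}$, $\delta=c_0T^{-s-1}$, $S=\eta(\omega/T-1)$, $P=0$ and $T_0=1$. Take the error density $e_0$ and
$$\hat f_\pm=\hat F+\hat G\big(e^{\pm i\omega\delta}\mp i(1-S)\sin\omega\delta\big).$$
The function $i\hat G(1-S)\sin\omega\delta$ is supported in $[-2T,2T]$, and it and its derivatives are $O(\delta)$. Its inverse transform is therefore bounded by $C\delta Tw$ and has $C^s$-norm $O(c_0)$. So Lemma 5.2 applies.

The transform of $f_\pm*e_0-g_\delta$ is $\pm i\Phi S\sin\omega\delta$. By (5.8), the squared Hellinger distances to $g_\delta$ are $O(\delta^2T^{1-2\alpha})=O(c_0^2/n)$. This proves the lower bound in Proposition 4.1(i), and hence the theorem for $p(s-1)\ge1$.

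From now on $p(s-1)<1$. By (A4) this implies $\kappa\le1$. If $1/2<\tau\le3/4$, then (A4) forces $s\le1$, and so $\kappa<1$.

**Step 2: construction for $\tau\ge1/2$.** We use two settings.

*Case I*, for any $\tau\ge1/2$:
$$T_0=T_1=n^{1/(2\alpha+4\tau-1)},\qquad\delta=c_0T_0^{-2\tau}.$$

*Case II*, for $1/2<\tau\le3/4$, with a large constant $\Gamma$:
$$T_0=\Big(\frac{\Gamma n}{\log n}\Big)^{1/(2\alpha+2)},\qquad T_1=n^{1/(2\alpha+2\tau)},\qquad\delta=c_0\min\Big(T_0^{-2\tau},\frac{T_1^{-\tau-1/2}}{\sqrt{\log n}}\Big).$$

It suffices to show $\mathcal R_n\ge\delta/2$ in both. Case I then covers $\tau=1/2$ and $\tau>3/4$, and Case II covers the rest of (i) and (ii). In both cases
$$\delta T_1\le c_0,\qquad\delta^2T_1^{1-2\alpha}\le c_0^2/n.\tag{5.9}$$

Put $\eta_*=\eta(\omega-1)$ and $\eta_i=\eta(\Theta(T_i)+1-\Theta)$ for $i=0,1$. The functions
$$S_*=1-\eta_*^2,\qquad S_0=\eta_*^2\eta_0^2,\qquad S_1=\eta_1^2-\eta_0^2,\qquad S_\infty=1-\eta_1^2$$
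sum to one. Define
$$B=\sqrt{2\sin\omega\delta}\;\eta_*\eta_0\cos\Theta,\qquad\text{so that}\qquad B^2=S_0\sin(\omega\delta)(1+\cos2\Theta).$$

Next we construct real functions $A$ and $D$ with
$$\tfrac12\le A\le\tfrac32,\qquad EA=1,\qquad E(D/A)=S_1\sin\omega\delta .\tag{5.10}$$
In Case I we have $S_1=0$, and we take $A=1$ and $D=0$.

In Case II let $k$ run through the integers in $[\Theta(T_0)-1,\Theta(T_1)+2]$, and put $\omega_k=\Theta^{-1}(k)$. There are at most $n$ such $k$. Let the $L_k$ be independent and binomial with parameters $(K_k,1/2)$, where $K_k$ is chosen below. Set
$$U_k=\frac{L_k}{4K_k}-\frac18,\qquad\xi_k=(-1)^{L_k},\qquad A=1+\sum_kU_k\,u(\Theta-k).$$
Write $K=K_k$. The integral formula for a $K$th difference gives, for smooth $h$,
$$E\,\xi_kh(U_k)=(-8K)^{-K}E\,h^{(K)}(U'),\tag{5.11}$$
where $U'$ is a random variable in $[-1/8,1/8]$ whose law depends only on $K$.

For $|\Theta(\omega)-k|\le1$, the variable $A_k=A(\omega)-U_k$ is independent of $L_k$. Taking $U'$ independent of it, we get
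$$\mu_k(\omega):=E\frac{\xi_k}{A(\omega)}=\frac{K!}{(8K)^K}\,E(A_k+U')^{-K-1}\ge c^K .$$
Here $A_k+U'\in[1/2,3/2]$. Differentiating this formula shows that $|\chi(\Theta-k)/\mu_k|_j\le C_1^K$ for a constant $C_1>1$. Now (5.10) holds with
$$D=S_1\sin(\omega\delta)\sum_k\xi_k\,\frac{\chi(\Theta-k)}{\mu_k}.$$

Let $2\varrho=1/(2\alpha+2\tau)-1/(2\alpha+2)>0$, so that $T_1\ge T_0n^{2\varrho}$. Choose
$$K_k=\Big\lfloor\frac{\varrho\log n}{2\log C_1}\Big\rfloor\ \text{ if }\omega_k\le T_0n^\varrho,\qquad K_k=\lceil3/\varrho\rceil\ \text{ otherwise.}$$
Then $C_1^{K_k}\le C(T_1/\omega_k)^{1/2}$. Hence $D$ and the centred function $R=D/A-S_1\sin\omega\delta$ satisfy
$$|D|_j+|R|_j\le C\delta(2^jT_1)^{1/2}.\tag{5.12}$$

In both cases define
$$a_\pm=A(1\mp B),\qquad Q_\pm=(1-B^2)\big\{A(\cos\omega\delta+iB)\pm iD\big\}.$$
The two hypotheses are given by
$$\hat e_\pm=\phi_0a_\pm,\qquad\hat f_\pm=\hat F+\hat G\big(Q_\pm/a_\pm\pm iS_\infty\sin\omega\delta\big),$$
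where $F$ is as in Lemma 5.2, with nonrandom $y_j$ chosen in the next step.

**Step 3: admissibility.** Multiplying out gives
$$Q_\pm/a_\pm\pm iS_\infty\sin\omega\delta=e^{\pm i\omega\delta}\mp iS_*\sin\omega\delta+\Psi_\pm\pm i(1\pm B)R,$$
where
$$\Psi_\pm=B\,(i\pm\cos\omega\delta+iS_1\sin\omega\delta)\pm iS_0\sin(\omega\delta)\cos2\Theta .$$
After multiplication by $\hat G$, the first term gives $G(\cdot\mp\delta)$. The second gives an admissible $h_*$, as in Step 1.

The function $\Psi_\pm$ is a sum of terms $Ve^{ik\Theta}$ with $k\in\{\pm1,\pm2\}$ and $\|V\|_j\le C(2^j\delta)^{1/2}$. By Lemma 5.1(ii), the $j$th piece of $\hat G\Psi_\pm$ is bounded by $y_j'w_j$, where
$$y'_j=C(\delta/\ell_j)^{1/2}\,1\{2^j\le4T_0\}.$$

In Case II, use (5.12) and Lemma 5.1(iii). With probability $1-O(\log n/n)$, all pieces of $i\hat G(1\pm B)R$ are bounded by $y_j''w_j$, where
$$y''_j=C\delta(T_1\log n/\ell_j)^{1/2}\,1\{2^j\le4T_1\}.$$
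In Case I put $y_j''=0$. Take $y_j=y_j'+y_j''$. Since $2^{js}\ell_j^{-1/2}=2^{j\tau}$, the choice of $\delta$ gives $\sum_j2^{js}y_j\le C\sqrt{c_0}$. By Lemma 5.2, $f_\pm$ is a density in $\mathcal F$ with change-point $\pm\delta$.

For the errors, write $a_\pm-1=\mp B+(A-1)(1\mp B)$ and recall that $\kappa\le1\le\alpha$. By Lemma 5.1(ii), the $j$th piece of $\phi_0B$ is bounded by $w_j/\ell_j$ times
$$C(2^j\delta)^{1/2}\,1\{2^j\le4T_0\}\le C\sqrt{c_0}\,\pi_j.\tag{5.13}$$
In Case II apply Lemma 5.1(iii). With probability $1-O(\log n/n)$, the pieces of $\phi_0(A-1)(1\mp B)$ are bounded by $w_j/\ell_j$ times
$$C\sqrt{\log n}\;2^{-j(1-\kappa)/2}\,1\{2^j\ge T_0/4\}=o(1)\,\pi_j,\tag{5.14}$$
uniformly in $j$.

Thus $|e_\pm-e_0|\le W/3\le e_0$ for small $c_0$. Since $a_\pm$ is real, equals one on $[0,1]$ and lies in $[1/4,3]$, the function $e_\pm$ is a density satisfying (A1).

On the exceptional event we replace $(f_\pm,e_\pm)$ by a fixed admissible pair with change-point $\pm\delta$. This defines the two priors.

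**Step 4: indistinguishability.** Define $g_\pm$ by $\hat g_\pm=\hat F\phi_0+\Phi Q_\pm$. Then $g_\pm=g(U,\pm\xi)$ for one affine function $g$ of $U=(U_k)$ and $\xi=(\xi_k)$.

Consider arbitrary values $U_k\in[-1/8,1/8]$ and $\xi_k=\pm1$. By Lemma 5.1(i), the $j$th piece of $\Phi(Q_+-\cos\omega\delta)$ is bounded by
$$C2^{j(\kappa-\alpha)}\,|Q_+-\cos\omega\delta|_j\;w_j/\ell_j .$$
The factor in front of $w_j/\ell_j$ is at most a constant times the sum of the left sides of (5.13) and (5.14). The latter is needed only in Case II. Hence $|g(U,\xi)-g_\delta|\le C\sqrt{c_0}\,W$. So $g(U,\xi)$ is always a density with the lower bound (5.7).

Because $a_\pm=1$ on the support of $\hat F$, the transform of $f_\pm*e_\pm-g_\pm$ is
$$\pm i\Phi\,a_\pm S_\infty\sin\omega\delta .$$
It vanishes for $\omega\le T_1$ and is $O(\delta\omega^{-\alpha})$. Its derivative obeys the same bound, except where $0\le\Theta-\Theta(T_1)\le4$. That interval has length $O(T_1^{-\kappa})$, and there the derivative is $O(\delta T_1^{\kappa-\alpha})$. By (5.8) and (5.9), outside the exceptional event,
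$$H^2(f_\pm*e_\pm,g_\pm)\le C\delta^2\big(T_1^{1-2\alpha}+T_1^{\kappa-2\alpha}\big)\le Cc_0^2/n.\tag{5.15}$$

The two laws of the sample are therefore within total variation distance $Cc_0+o(1)$ of $Eg_+^{\otimes n}$ and $Eg_-^{\otimes n}$, respectively. In Case I we have $g_+=g_-$, and the proof is complete.

In Case II we pass from $Eg_+^{\otimes n}$ to $Eg_-^{\otimes n}$ by reversing the signs $\xi_k$ one at a time. Fix $k$, condition on all other $L_l$, and show only the $k$th arguments of $g$. Up to sign, the change is
$$E\big[g(U_k,\xi_k)^{\otimes n}-g(U_k,-\xi_k)^{\otimes n}\big]=E\,\xi_k\big[g(U_k,1)^{\otimes n}-g(U_k,-1)^{\otimes n}\big].\tag{5.16}$$

Let $\dot g=\partial g/\partial U_k$ and $\mathcal I_k=\sup\int\dot g^2/g$, with the supremum over all values of $(U,\xi)$. With $K=K_k$,
$$\frac{\partial^K}{\partial U_k^K}\,g^{\otimes n}(x_1,\dots,x_n)=K!\,g^{\otimes n}\sum_{|\mathcal J|=K}\ \prod_{i\in\mathcal J}\frac{\dot g(x_i)}{g(x_i)} .$$
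Since $\int\dot g=0$, the products are orthogonal under $g^{\otimes n}$. The $L_1$-norm of this derivative is thus at most
$$K!\binom nK^{1/2}\mathcal I_k^{K/2}\le(Kn\mathcal I_k)^{K/2}.$$
By (5.11), the $L_1$-norm of (5.16) is at most
$$2\,(n\mathcal I_k/K_k)^{K_k/2}.\tag{5.17}$$

The transform of $\dot g$ is $\Phi(1-B^2)(\cos\omega\delta+iB)\,u(\Theta-k)$. Choose $j$ such that $I_j$ contains its support. Lemma 5.1(i) gives $|\dot g|\le C\omega_k^{-\alpha-1}w_j/\ell_j$. As $g\ge c\pi_jw_j/\ell_j$,
$$n\mathcal I_k\le Cn\,\omega_k^{-2\alpha-2}/\pi_j\le C\,\frac{\log n}\Gamma\Big(\frac{T_0}{\omega_k}\Big)^3,$$
with $C$ independent of $\Gamma$.

If $\omega_k\le T_0n^\varrho$, then (5.17) is at most $2(C/\Gamma)^{K_k/2}\le n^{-2}$, provided $\Gamma$ is large. Otherwise $n\mathcal I_k\le n^{-2\varrho}$, and (5.17) is at most $2n^{-3}$. Summing over $k$ gives
$$\|Eg_+^{\otimes n}-Eg_-^{\otimes n}\|_1\le1/n.$$
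Le Cam's bound now proves (i) and (ii).

**Step 5: non-identifiability.** Let $\tau<1/2$, so that $\kappa\le s<1$. For a large constant $T_0$ put
$$S=\eta(\omega/T_0-1),\qquad B_\pm=\tfrac12S\cos(\Theta\mp\omega\delta),\qquad Q=1-S^2+4Se^{i\Theta},$$
and define
$$\hat f_\pm=\hat F+\hat GQ(1+B_\pm),\qquad\hat e_\pm=\phi_0(1+B_\mp).$$
Then $\hat f_+\hat e_+=\hat f_-\hat e_-$. Moreover,
$$Q(1+B_\pm)=e^{\pm i\omega\delta}+(1-S^2)(1-e^{\pm i\omega\delta})+\big[(1-S^2)B_\pm+4Se^{i\Theta}+S^2e^{2i\Theta\mp i\omega\delta}\big].$$

Factors $e^{\pm i\omega\delta}$ only translate an inverse transform by $\delta\le1$. By Lemma 5.1(ii), the pieces of $\hat G$ times the square bracket are therefore bounded by $y_jw_j$, where
$$y_j=C(2^j\ell_j)^{-1/2}\,1\{2^j\ge T_0/2\},\qquad\sum_j2^{js}y_j\le CT_0^{\tau-1/2}.$$
Likewise, the pieces of $\phi_0B_\mp$ are bounded by $w_j/\ell_j$ times
$$C2^{-j(1-\kappa)/2}\,1\{2^j\ge T_0/2\}\le CT_0^{-(1-\kappa)/2}\pi_j.$$

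Fix $T_0$ so large that $e_\pm\ge0$ and the $y_j$ meet the condition of Lemma 5.2. Then fix $\delta>0$ so small that $\hat G(1-S^2)(1-e^{\pm i\omega\delta})$ gives an admissible $h_*$. Both pairs satisfy (A1) and (A2), and their change-points are $\pm\delta$. $\square$

### Proof of Theorem 4.2

In each construction above, take the design density $f^0=(w+P)/(1+\int P)$. Let $Z$ be Bernoulli with regression function $m_\pm=c_2f_\pm/f^0$. By Lemma 5.2, $0\le m_\pm\le1$ for a small constant $c_2$, and (A3) holds for large $M_0$.

Since $\hat f^0$ is supported in $[-1,1]$, the density $g^0=f^0*e_\pm=f^0*e_0$ of $Y$ is the same under all hypotheses. If $g$ is the density of the observation in the deconvolution problem, then $(Y,Z)$ has density $c_2g$ on $\{Z=1\}$ and $g^0-c_2g$ on $\{Z=0\}$. This is an affine function of $g$.

The density $g^0$ has the lower bound (5.7), and $g_\delta$ and all $g(U,\xi)$ are at most $Cg^0$. For these reference densities and small $c_2$, both components therefore have the lower bound (5.7). Consequently (5.8), (5.15)–(5.17) and the bound for $\mathcal I_k$ hold with other constants. In Step 5 the two laws of $(Y,Z)$ coincide. $\square$

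### Proof of Proposition 4.1

(i) The lower bound is Step 1. For the upper bound let $T=n^{1/(2\alpha+2s+1)}$, and maximize over $[-1,1]$ the modulus of
$$T^{-1}\int\psi(\omega/T)\,\mathrm{Re}\Big(\frac{-i\omega\gamma_n(\omega)}{\phi(\omega)}e^{-i\omega x}\Big)d\omega .$$
By Lemma 2.1(ii), its mean is $J\,\mathrm{Re}\,\hat\psi(T(\theta-x))$ plus a remainder of size $O(T^{-s})$ with derivative $O(T^{1-s})$. Its centred part $N$ satisfies (5.2) with $\nu=T^{-s}$.

Since $|\mathrm{Re}\,\hat\psi(y)|\le\hat\psi(0)-c\min(y^2,1)$, the maximizer is within $o(1/T)$ of $\theta$ with probability $1-O(n^{-2})$. As in (5.5), its error is then at most $CT^{-1}(T^{-s}+T^{-1}\sup_{I^*}|N'|)$. This has root mean square $O(T^{-s-1})$.

(ii) The lower bound follows from Case I and (5.15). For the upper bound, take two admissible pairs at Hellinger distance at most $n^{-1/2}$, and mark the second by a dagger. The observed densities are bounded, so $\|\gamma-\gamma^\dagger\|_2\le Cn^{-1/2}$.

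Let $T=n^{1/(2\alpha+4\tau-1)}$, and compute $(\tilde\theta,\tilde s)$ with $z^\dagger$ in place of $z_n$. Relative to the second pair, $N=0$. Relative to the first, the Cauchy–Schwarz inequality gives $|N^{(l)}|\le CT^l\nu$, with $\nu\to0$. The proof of Lemma 2.2 then shows that $\tilde\theta$ is within $1/(2T)$ of both change-points, and that $\tilde s$ is the sign of both jumps.

So (5.6) holds for both pairs. Since $\Xi$ is Lipschitz, the two left sides differ by at most
$$C\int_T^{2T}|z-z^\dagger|\le Cn^{-1/2}T^{\alpha+3/2}.$$
Hence
$$|\theta-\theta^\dagger|\le C\big(T^{-s-1}+T^{-2\tau}+n^{-1/2}T^{\alpha-1/2}\big)\le CT^{-2\tau}.\qquad\square$$
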